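# AN AREA LAW FOR THE OUTPUT WIDTH OF ELLIPTIC SPECTRAL PROJECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous predictor of a $k$-dimensional eigenspace may need far more than $k$ output columns. We determine how many it needs when the input is the coefficient field of a scalar elliptic operator. On the grid $[n]^d$ with $d\ge3$, the least width of a continuous factor of the projector onto the lowest $k$ modes is $\Theta(k^{1/d}n^{d-1})$, uniformly for $2\le k<n^d$. The lower bound holds for $-\Delta+V$, and the upper bound holds for every finite-range stencil. In the continuum, with bounded potentials and an inverse-polynomial gap, the same law holds up to logarithms. For random potentials, we obtain sharp approximation and Wasserstein-shift rates at every width up to this scale, apart from logarithms. We also classify the meshes on which the width of elliptic operators stays bounded: a graph class has this property exactly when it excludes a shallow vortex grid as a minor. Thus $k^2$ columns suffice on every planar mesh, whereas in three dimensions no fixed output width survives refinement, even for two modes.

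## 1 INTRODUCTION

A learned eigensolver receives the coefficients of an operator $A$ and returns vectors meant to span its low-energy modes. Write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $A$. When $\lambda_k<\lambda_{k+1}$, let $P_k(A)$ be the projector onto the first $k$ modes. We consider predictions $WW^\top$, where $W(A)$ has $m$ columns and depends continuously on $A$.

Anonymous (2026) showed that too few columns force an error of order $L^{-(m-k+1)}$ at Lipschitz budget $L$, together with an error floor under distribution shift. That theory starts from a target with known Grassmannian, projective or loop geometry. Its differential operators are designed to have this geometry, and their exact widths are two or four. It leaves open the width needed in the basic operator-learning problem, where the coefficient field itself is free to vary.

**Setting and rates.** For a family $\mathcal A$ of real symmetric operators, define the *exact width*

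$$m_k(\mathcal A)=\min\{m:\ \text{some continuous }W\text{ with }m\text{ columns has }WW^\top=P_k\text{ on }\mathcal A\cap\{\lambda_k<\lambda_{k+1}\}\}.$$

For Schrödinger operators on $[n]^d=\{1,\dots,n\}^d$ we prove

$$m_k=k\quad(d=1),\qquad m_k\le k^2\quad(d=2),\qquad m_k\asymp k^{1/d}n^{d-1}\quad(d\ge3,\ k\ge2).\tag{1}$$

The last quantity is the interface area of a partition of the grid into $k$ equal cells.

The lower bound deforms two disjoint, connected potential wells so that they exchange places. A cube of side $l$ has room for a sphere of such exchanges of dimension $\asymp l^{d-1}$. For the upper bound, we observe the modes on the cell interfaces and compress the observations by a continuous rule.

**Relation to earlier works.** General position gives a frame with $k+D$ vectors over a $D$-dimensional parameter manifold (Ballas et al., 2025; compare Kuchment, 2008). This says nothing when every site has a free coefficient. Fanaskov et al. (2025) found that predicting extra vectors improves accuracy, and they counted the vectors needed for constant coefficients. Heightman et al. (2026) give topological obstructions for neural quantum states.

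The closest spectral theory concerns eigenvalue multiplicity. It is bounded on a fixed surface (Cheng, 1976; Besson, 1980) and can be arbitrarily large in dimension three (Colin de Verdière, 1987). A transversal eigenvalue of multiplicity $\mu$ (Colin de Verdière, 1990) unfolds into an obstructed family, but it consumes about $\mu^2/2$ coefficients. One such degeneracy on $[n]^d$ therefore forces at most $k+O(n^{d/2})$ columns. For two modes in three dimensions this is $n^{3/2}$, whereas (1) gives $n^2$. The topology of pairs of disjoint connected subgraphs underlies the invariant of van der Holst & Pendavingh (2009), which Kaluža & Tancer (2019) compared with multiplicity. To our knowledge, neither the area law nor the classification below appears in this literature.

Our lower bounds use Kashin's (1977) subspaces and the embedding idea of Kolmogorov & Barzdin (1967). The characteristic-class step follows Anonymous (2026), and permutation bundles play a similar role in Cohen & Handel (1978). Our upper bounds use the observability test of Hautus (1969), the nodal arguments of van der Holst (1995), Duval & Reiner (1999) and Lanuel et al. (2023), and the structure theorem of Thilikos & Wiederrecht (2022).

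**Consequences for neural operators.** If $m<m_k$, every continuous predictor has an input at which a unit target vector is orthogonal to all of its columns (Lemma 6). Its projector error there is at least one. A Rayleigh–Ritz step in the predicted span cannot recover that vector. In three dimensions, an output head that is reliable for all gapped potentials must therefore grow quadratically with the resolution, whatever the hidden architecture.

## 2 OUTPUT WIDTH AND DISTRIBUTIONAL ROBUSTNESS

Let $N=n^d$, and let $-\Delta$ be the graph Laplacian of $[n]^d$. A matrix has *range* $\rho$ if $A_{uv}=0$ whenever $|u-v|_\infty>\rho$. Positive constants $c_d,C_d$ depend only on $d$ and may change between statements.

**Theorem 1 (Area law).** *Let $d\ge3$, $2\le k<N$, and let $\rho\ge1$ be an integer. Let $\mathcal A$ be a family of symmetric matrices of range $\rho$ that contains $-\Delta+V$ for every $V\in\mathbb R^N$. Then*

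$$c_d\,k^{1/d}n^{d-1}\le m_k(\mathcal A)\le(d+1)(\rho+1)\,k^{1/d}n^{d-1}.\tag{2}$$

For the lower bound, take a large subspace in which every nonzero vector has many positive and many negative coordinates. On an expander, each sign class has a unique giant component. Negating the vector exchanges the two components. We route $\lfloor k/2\rfloor$ such expanders through disjoint subcubes and use their giant components as wells. Appendices A and B prove the two inequalities.

The law does not depend on a lattice or on large potentials. Let $\mathcal H_{R,\gamma}$ consist of the Neumann operators $-\Delta+V$ on $(0,R)^d$ with $\|V\|_\infty\le1$ and $\lambda_{k+1}-\lambda_k\ge\gamma$. The columns now lie in $L^2$, and continuity refers to $V\in L^\infty$.

**Theorem 2 (Continuum area law).** *Let $d\ge3$, let $R\ge C_d$ be an integer, and suppose $2\le k\le c_d(R/\log R)^d$ and $0<\gamma\le R^{-3d}$. Then*

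$$c_d\,k^{1/d}(R/\log R)^{d-1}\le m_k(\mathcal H_{R,\gamma})\le C_d\,k^{1/d}R^{d-1}\log(1/\gamma).\tag{3}$$

*The lower bound uses only smooth potentials.*

Take $\gamma=R^{-3d}$ and rescale to the unit cube. Potentials of amplitude $\Lambda=R^2$ then require $k^{1/d}\Lambda^{(d-1)/2}$ columns, up to logarithms. Appendix C gives the proof.

### 2.1 RANDOM POTENTIALS, TRANSPORT, AND DENSITY CAPS

Return to the grid, and let

$$\Omega=\{V\in[-1,1]^N:\ \lambda_{k+1}-\lambda_k\ge N^{-3}\}$$

carry the Euclidean metric and normalized Lebesgue measure $\mu$. Thus $\mu$ is an independent uniform potential conditioned on a gap. Let $\mathcal W(L)$ contain the $m$-column factors on $\Omega$ with $\|W\|_F\le\sqrt k$ and $\mathrm{Lip}_F(W)\le L$. For $1\le M\le\infty$, define

$$\mathcal D^{(M)}_{p,\varepsilon}(W)=\sup\Big\{\int\|WW^\top-P_k\|_{\rm op}^2\,d\nu:\ \mathsf W_p(\mu,\nu)\le\varepsilon,\ \nu\le M\mu\Big\}.$$

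The value $M=1$ gives the nominal risk, and $M=\infty$ means that there is no cap.

**Theorem 3 (Rates for random potentials).** *Let $d\ge3$, $n\ge C_d$, $2\le k\le c_d(n/\log n)^d$ and $1\le p<\infty$. Set $r=m-k+1$. If $1\le r\le c_dk^{1/d}(n/\log n)^{d-1}$, then*

$$\inf_{W\in\mathcal W(L)}\mathcal D^{(M)}_{p,\varepsilon}(W)\asymp\min\{ML^{-r},\ L^{-r}+\varepsilon^{pr/(p+r)}\}.\tag{4}$$

*At fixed $d,n,k,m,p$, the constants are uniform for large $L$, small $\varepsilon\ge0$ and all $M$. If $m\ge2(d+1)k^{1/d}n^{d-1}$, the infimum is zero for large $L$.*

The Grassmannian rates of Anonymous (2026) therefore govern a standard random operator, with no hypothesis on the geometry of its targets. Appendix D combines their transport argument with the families constructed for Theorem 1.

## 3 MESHES OF BOUNDED WIDTH

For a finite graph $G$, let $\mathcal O(G)$ be the set of symmetric matrices with arbitrary diagonal, nonpositive entries on edges, and zeros elsewhere. These are the weighted Laplacians plus potentials. They include mass-normalized two-point discretizations of diffusion. Write $m_k(G)=m_k(\mathcal O(G))$.

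**Proposition 4 (Surface meshes).** *If $G$ has Euler genus at most $g$, then $m_k(G)\le k^2+2gk$. If $G$ is a path, then $m_k(G)\le k$.*

The *shallow vortex grid* $\mathcal S_t$ is the Cartesian product of a cycle $(u_1,\dots,u_{4t})$ with a path on $t$ vertices, together with the edges $u_{4i-3}u_{4i-1}$ and $u_{4i-2}u_{4i}$, $1\le i\le t$, on the first cycle. It is a planar grid with one row of crossings along its boundary.

**Theorem 5 (Classification).** *For a class $\mathcal G$ of finite graphs, the following are equivalent.*

1. *For some $k\ge2$, the widths $m_k(G)$ are bounded on $\mathcal G$.*
2. *There is a constant $C$ with $m_k(G)\le Ck^3$ for all $k$ and all $G\in\mathcal G$.*
3. *For some $t$, no graph in $\mathcal G$ has $\mathcal S_t$ as a minor.*

In particular, a single row of crossings destroys the resolution-independent bound of the planar case. Condition 3 also marks the known boundary between polynomial-time and #P-complete counting of perfect matchings on minor-closed classes (Thilikos & Wiederrecht, 2022).

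**Proof idea.** On $\mathcal S_t$, the crossings let two wells run side by side along the boundary. Wherever this arrangement is interrupted, nested arcs in the planar part keep both wells connected. Conversely, excluding $\mathcal S_t$ gives a tree decomposition into pieces that lie on surfaces after boundedly many vertices are deleted. An eigenvalue count shows that at most $k$ pieces need to be observed at any input. Appendix E gives the proofs.

## 4 DISCUSSION AND LIMITATIONS

The width required by a full coefficient family is set by the physical domain and its mesh. The number of parameters does not determine it: planar and three-dimensional grids with equally many sites behave differently.

Exact width is a worst-case quantity. A restricted family of potentials, or a much larger gap, may allow fewer columns. The constants in (4) depend on $n$, and we do not claim that the obstructed potentials are typical. Three questions remain open: the logarithms in (3), the planar growth rate between $k$ and $k^2$, and the size of a network that realizes our factors. We report no experiments.

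## A LOWER BOUNDS

Throughout the appendices, $A[Q]$ is a principal submatrix, and $\lambda_j=+\infty$ when $j$ exceeds the size of the matrix. The function $\operatorname{dist}(\cdot,Z)$ is truncated at one, and it equals one when $Z$ is empty.

**Lemma 6 (Spanning columns suffice).** *Let $P$ be a continuous family of rank-$k$ orthogonal projectors. If $B$ is continuous, has $m$ columns, and satisfies $\operatorname{rank}PB=k$ everywhere, then $P$ has an exact continuous factor of width $m$.*

*Proof.* Put $F=PB$ and $W=(FF^\top+I-P)^{-1/2}F$. The same formula applies in a Hilbert space. □

Wherever $\operatorname{rank}PW<k$, some unit $v\in\operatorname{im}P$ has $W^\top v=0$, so $\|WW^\top-P\|_{\rm op}\ge1$.

### A.1 From connected sets to gapped operators

A *$q$-pattern* in a graph assigns a nonempty connected vertex set $X(z)$ to each $z\in S^q$, subject to two conditions:

- $X(z)\cap X(-z)=\emptyset$ for every $z$;
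- $\{z:v\in X(z)\}$ is open for every vertex $v$.

A pattern in a minor of $G$ gives a pattern in $G$, by replacing vertices with their branch sets.

A *well* is a function $\alpha$ from the vertices to $[0,1]$ such that $\{\alpha>t\}$ is nonempty and connected for every $0\le t<1$.

**Lemma 7 (Lipschitz wells).** *A $q$-pattern gives a Lipschitz family of wells $\alpha_z$, $z\in S^q$, supported in $\bigcup_zX(z)$, such that $\alpha_z$ and $\alpha_{-z}$ have disjoint supports.*

*Proof.* Order the pairs $(X(z),X(-z))$ by inclusion in both entries. Let $Z_\sigma$ be the set on which the pair equals $\sigma$. Let $Z'_\sigma$ be the union of the sets $Z_\tau$ with $\tau$ incomparable to $\sigma$. Put

$$\phi_\sigma=\big(\operatorname{dist}(\cdot,Z'_\sigma)-\operatorname{dist}(\cdot,Z_\sigma)\big)_+.$$

Near a point of $Z_\sigma$, every pair contains $\sigma$. Hence $\phi_\sigma>0$ on $Z_\sigma$, and $\sum\phi_\sigma$ is bounded away from zero. Positive weights on incomparable pairs $\sigma,\tau$ would make each of $\operatorname{dist}(z,Z_\sigma)$ and $\operatorname{dist}(z,Z_\tau)$ smaller than the other. The pairs of positive weight at $z$ therefore form a chain. Define

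$$\alpha_z=\frac{\sum_{(X,X')}\phi_{(X,X')}(z)\,\mathbf 1_X}{\sum_\sigma\phi_\sigma(z)}.$$

Each set $\{\alpha_z>t\}$, $0\le t<1$, is the first entry of a pair in the chain. By symmetry, $\alpha_{-z}$ is given by the same formula with $\mathbf 1_{X'}$. The two supports are the entries of the largest pair, so they are disjoint. □

Let $G$ be connected with $N\ge8$ vertices, and set $\eta=N^{-5}$. Given wells $\alpha_1,\dots,\alpha_k$ with disjoint supports $X_i$, define

$$\psi=\eta^{1-\sum_i\alpha_i},\qquad b_{uv}=\sum_{i\ne j}\min\{\alpha_i(u),\alpha_j(v)\},\qquad c_{uv}=\eta^{b_{uv}}\psi_u\psi_v.$$

Define a symmetric matrix $A$ and linear functionals $\pi_i$ by

$$(\psi f)^\top A(\psi f)=\mathcal E(f):=\sum_{uv\in E(G)}c_{uv}(f_u-f_v)^2,\qquad\pi_i(f)=\sum_{v\in X_i}(\psi_v^2-\eta^2)f_v.\tag{5}$$

On edges, $A_{uv}=-\eta^{b_{uv}}$, so $A\in\mathcal O(G)$. The matrix is Lipschitz in the wells and does not depend on their order.

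**Lemma 8 (One mode per well).** *The following bounds hold.*

(a) *If $f=\sum t_i\mathbf 1_{X_i}$, then $\mathcal E(f)\le2N^{-3}\|\psi f\|^2$.*

(b) *If $\pi_i(f)=0$ for every $i$, then $\mathcal E(f)\ge\frac12N^{-2}\|\psi f\|^2$.*

*Consequently $\lambda_{k+1}-\lambda_k\ge2N^{-3}$, and $\psi f\mapsto(\pi_i(f))_i$ maps $\operatorname{im}P_k(A)$ isomorphically onto $\mathbb R^k$.*

*Proof.* Every edge has $c_{uv}\ge\eta^2$. An edge leaving some $X_i$ has $c_{uv}=\eta\max\{\psi_u,\psi_v\}\le\eta$. Each $X_i$ contains a vertex $p_i$ with $\psi_{p_i}=1$.

In (a), these facts give $\mathcal E(f)\le2N^2\eta\max t_i^2$ and $\|\psi f\|^2\ge\max t_i^2$.

For (b), join $v\in X_i$ to $p_i$ inside $\{\alpha_i\ge\alpha_i(v)\}$. All conductances on this path are at least $\psi_v^2$. Cauchy–Schwarz gives $\psi_v^2(f_v-f_{p_i})^2\le N\mathcal E(f)$. Since the weighted mean of $f$ on $X_i$ is zero,

$$\sum_{v\in X_i}(\psi_v^2-\eta^2)f_v^2\le\sum_{v\in X_i}(\psi_v^2-\eta^2)(f_v-f_{p_i})^2\le|X_i|\,N\mathcal E(f).$$

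Also $\min f\le0\le\max f$, so a path between the extrema gives $\eta^2f_v^2\le N\mathcal E(f)$ for every $v$. Summing proves (b).

The min–max principle now gives $\lambda_k\le2N^{-3}$ and $\lambda_{k+1}\ge\frac12N^{-2}\ge4N^{-3}$. By (b), no nonzero vector of $\operatorname{im}P_k$ is annihilated by all the functionals. □

**Lemma 9 (Exchanging wells).** *Take $j\le k/2$ Lipschitz families of wells $\alpha^i$ over $S^q$, and $k-2j$ fixed wells. Suppose that the fixed wells and the wells $\alpha^i_{\pm z_i}$ have pairwise disjoint supports for all $z_1,\dots,z_j$. For each $1\le r\le jq$, formula (5) gives a Lipschitz family over a closed $r$-manifold $Z$ whose eigenbundle $E=\operatorname{im}P_k$ cannot be spanned by $k+r-1$ continuous sections.*

*Proof.* Choose $0\le q_i\le q$ with $\sum q_i=r$, and restrict $z_i$ to an equatorial $S^{q_i}$. Negating $z_i$ only exchanges two wells. The operator therefore descends to $Z=\prod_i\mathbb{RP}^{q_i}$.

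Over the product of spheres, Lemma 8 identifies the eigenspace with $\mathbb R^k$, and negating $z_i$ exchanges two coordinates. Taking their sum and difference shows that

$$E\cong\underline{\mathbb R}^{k-j}\oplus\xi_1\oplus\cdots\oplus\xi_j,$$

where $\xi_i$ is the tautological line of the $i$th factor. In $H^*(Z;\mathbb F_2)=\mathbb F_2[a_1,\dots,a_j]/(a_i^{q_i+1})$, the inverse Stiefel–Whitney class is $w(E)^{-1}=\prod(1+a_i)^{-1}$. Its degree-$r$ part is $\prod a_i^{q_i}\ne0$.

The kernel of a surjection $\underline{\mathbb R}^m\to E$ has rank $m-k$ and total class $w(E)^{-1}$. Hence $m-k\ge r$. □

### A.2 Large patterns in a cube

**Lemma 10 (Giant components).** *There is an absolute constant $C$ such that, for every even $h\ge4$, some connected graph with $h$ vertices and at most $Ch$ edges has an $(h/2-2)$-pattern.*

*Proof.* Kashin's theorem gives an absolute $\kappa>0$ and a subspace of $\mathbb R^h$ of dimension $h/2$ on which $\|x\|_1\ge\kappa\sqrt h\|x\|_2$. Inside it, choose a subspace $F$ of dimension $h/2-1$ on which $\sum x_v=0$. For nonzero $x\in F$, the positive coordinates sum to $\|x\|_1/2$. By Cauchy–Schwarz there are at least $3\theta h$ of them, where $\theta=\kappa^2/12$.

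Form a graph on $[h]$ from a Hamiltonian path and the edges $\{v,\sigma_i(v)\}$ of $D$ independent random permutations. Two given disjoint sets of size at least $\theta h$ have no edge between them with probability at most $(1-\theta)^{\theta hD}$. There are at most $4^h$ such pairs. For a large absolute $D$, we can therefore fix a graph in which every such pair is joined.

In this graph, a set of at least $3\theta h$ vertices has exactly one component of size at least $\theta h$. Two such components would be joined. If there were none, some union of components would have size in $[\theta h,2\theta h)$ and no edge to the rest of the set.

For unit $x\in F$, let $X(x)$ be this component of $\{x>0\}$. If $x'$ is near $x$, then $\{x'>0\}\supseteq\{x>0\}$, and uniqueness gives $X(x')\supseteq X(x)$. Clearly $X(x)\cap X(-x)=\emptyset$. □

The next lemma is a version of the Kolmogorov–Barzdin embedding.

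**Lemma 11 (Routing).** *For $d\ge3$, every graph with no isolated vertices and at most $b^{d-1}/2$ edges is a minor of $[6db]^d$.*

*Proof.* A *round* swaps tokens along the edges of a matching. Let $\mathrm{rt}(G)$ be the number of rounds that suffices for every permutation on $G$. Alon et al. (1994) prove $\mathrm{rt}([b])\le b$ and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$. Thus $(2d-3)b$ rounds suffice on $[b]^{d-1}$.

List the points of $[b]^{d-1}$ along a Hamiltonian path. Give each vertex of the given graph an interval of positions, with one token for each incident edge. Route the two tokens of every edge to consecutive positions.

Represent position $x$ by $2x$, and use the last coordinate as time. Each round takes three layers. To swap tokens at $p$ and $p+2e_i$, choose another spatial direction $e_j$ and proceed as follows.

1. Move the first token through $p+e_j$ and $p+e_j+e_i$ to $p+e_j+2e_i$.
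2. Move the second token through $p+e_i$ to $p$.
3. Move the first token to $p+2e_i$.

A swap stays in the blocks $2x+\{0,1\}^{d-1}$ of its two positions. Hence all trajectories are vertex-disjoint. In an initial layer, connect the tokens belonging to each vertex. In a final layer, connect the two tokens of each edge. This gives the minor within $3(2d-3)b+2\le6db$ layers. □

By Lemmas 10 and 11, for $l\ge C_d$ the cube $[l]^d$ has a $q$-pattern with $q\ge c_dl^{d-1}$.

### A.3 Obstructed families of potentials

**Proposition 12.** *Let $d\ge3$, let $T\ge1$ be an integer, and suppose*

$$2\le k\le c_d(n/T)^d,\qquad1\le r\le c_dk^{1/d}(n/T)^{d-1}.$$

*There are a closed $r$-manifold $Z$ and a Lipschitz family $-\Delta+V_z$, $z\in Z$, on $[n]^d$ with*

$$\|V_z\|_\infty\le2d(N^{5/T}-1),\qquad\lambda_{k+1}-\lambda_k\ge2N^{-3},$$

*whose eigenbundle cannot be spanned by $k+r-1$ continuous sections.*

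*Proof.* Put $n_0=\lfloor n/(3T)\rfloor$. For small $c_d$, the grid $[n_0]^d$ contains $k$ disjoint cubes of side $l\asymp n/(Tk^{1/d})$ with $l\ge C_d$. Place $q$-patterns with $q\gtrsim l^{d-1}$ in $j=\lfloor k/2\rfloor$ of them, and apply Lemma 7. If $k$ is odd, add a one-vertex well in another cube. Then $jq\gtrsim k^{1/d}(n/T)^{d-1}$.

We transfer each well $\alpha$ to $[n]^d$. Set $\alpha'(3Tv)=\alpha(v)$. At the interior lattice points of a dilated edge $uv$, set $\alpha'=\min\{\alpha(u),\alpha(v)\}$. Elsewhere set $\alpha'=0$. Define

$$\widehat\alpha(y)=\max_{y'}\big(\alpha'(y')-|y-y'|_1/T\big).$$

The set $\{\widehat\alpha>t\}$ is a union of balls, one around each point of the connected set $\{\alpha'>t\}$. Thus $\widehat\alpha$ is a well. It is Lipschitz in $\alpha$ and changes by at most $1/T$ along an edge.

For disjoint wells, the supports of the functions $\alpha'$ are at least $3T$ apart. The supports of the functions $\widehat\alpha$ are therefore disjoint and nonadjacent. Hence $b_{uv}=0$ on every edge, and (5) gives

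$$A=-\Delta+V,\qquad V_v=\sum_{u\sim v}\Big(\frac{\psi_u}{\psi_v}-1\Big),\qquad N^{-5/T}\le\frac{\psi_u}{\psi_v}\le N^{5/T}\quad(u\sim v).\tag{6}$$

Lemmas 8 and 9 finish the proof. □

*Proof of the lower bound in Theorem 1.* For $k\le c_dn^d$, apply Proposition 12 with $T=1$. For larger $k$, the rank bound $m_k\ge k$ already has the required order. A gapped potential exists in that case too: take $V$ very negative on $k$ sites and zero elsewhere. □

## B UPPER BOUNDS

A *$k$-stabilizer* for a matrix family $\mathcal A$ is a continuous matrix function $J$ on $\{A\in\mathcal A:\lambda_{k+1}(A)>0\}$ such that $A$ is positive definite on $\ker J(A)$. Let $s_k(\mathcal A)$ be the least number of rows of a stabilizer. In particular, $s_0=0$.

If $\mathcal A$ is invariant under adding multiples of $I$, then $J(A-\lambda_kI)$ is injective on $\operatorname{im}P_k(A)$. Applying Lemma 6 to its transpose gives

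$$m_k(\mathcal A)\le s_k(\mathcal A).\tag{7}$$

**Lemma 13 (Compression).** *Let $J_1,\dots,J_q$ be continuous $p\times N$ matrix functions, at most $k$ of which are nonzero at any point. There is a continuous $kp\times N$ matrix function with kernel $\bigcap_i\ker J_i$.*

*Proof.* Stack the matrices $\sum_ii^aJ_i$ for $0\le a<k$. Any $k$ or fewer columns of the Vandermonde matrix $(i^a)$ are independent. □

**Lemma 14 (Observing low modes).** *Let a symmetric matrix $B$ and a number $\delta>0$ vary continuously, and fix index sets $S_j$. Put $\lambda_0=-\infty$. Suppose that whenever $\lambda_{j-1}(B)<\lambda_j(B)<\delta$, no eigenvector for $\lambda_j(B)$ vanishes on $S_j$. For $j$ up to the size of $B$, let $J_j$ consist of the rows indexed by $S_j$ in*

$$(\delta I-B)_+\prod_{i<j}(B-\lambda_i(B)I).\tag{8}$$

*Then $J_j$ is continuous and vanishes when $\lambda_j(B)\ge\delta$. Moreover, $B$ is positive definite on $\bigcap_j\ker J_j$.*

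*Proof.* The first two assertions follow from the functional calculus. Suppose $f$ has a nonzero spectral component below $\delta$. Take the largest eigenvalue below $\delta$ at which this happens, and let $j$ be its first index. The matrix (8) sends $f$ to a nonzero multiple of that component. Hence $J_jf\ne0$. □

**Proposition 15 (Finite-range stabilizers).** *Let $\mathcal B_\rho$ be the family of all symmetric matrices of range $\rho$ on $[n]^d$. For $1\le k<n^d$,*

$$s_k(\mathcal B_\rho)\le(d+1)(\rho+1)k^{1/d}n^{d-1}.$$

*The stabilizer can be chosen locally Lipschitz.*

*Proof.* Set $b=\rho+1$. Let $\Sigma$ be the symmetric zero–one matrix that joins $v$ to $v\pm be_1$. Put

$$\delta=\lambda_{k+1}(A)/2,\qquad A'=A+\tfrac\delta4(\Sigma-2I).$$

Since $\|\Sigma\|\le2$, we have $A'\preceq A$ and $\lambda_{k+1}(A')\ge\delta$.

Let $l=\lfloor n/k^{1/d}\rfloor\ge1$. Cut $[n]$ into consecutive intervals of lengths $l,b,l,b,\dots$, the last possibly shorter. Intervals of the second kind contain at most $nb/(l+b)\le bk^{1/d}$ integers. Call a site a *wall site* if one of its coordinates lies in such an interval. There are at most $dbk^{1/d}n^{d-1}$ wall sites.

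The remaining sites form boxes $Q$ with sides at most $l$, and $A'$ does not couple different boxes. By interlacing, the matrices $A'[Q]$ have at most $k$ eigenvalues below $\delta$ in total.

No eigenvector $u$ of $A'[Q]$ vanishes on the first $b$ layers of $Q$ in direction $e_1$. Indeed, suppose it vanishes on the first $i\ge b$ layers, and let $v$ lie in layer $i+1$. The eigenvalue equation at $v-be_1$ reduces to $(\delta/4)u_v=0$. Induction gives $u=0$.

Apply Lemma 14 to each $A'[Q]$, taking every $S_j$ to be these first layers. Each resulting matrix $J_{Q,j}$ has at most $bl^{d-1}$ rows, and at most $k$ of them are nonzero at any $A$. Lemma 13 compresses them to $kbl^{d-1}\le bk^{1/d}n^{d-1}$ rows. Append the evaluations at the wall sites.

A nonzero $f$ in the resulting kernel satisfies

$$f^\top Af\ge f^\top A'f=\sum_Qf_Q^\top A'[Q]f_Q>0.$$

Ordered eigenvalues and the positive part of a symmetric matrix are Lipschitz, so the construction is locally Lipschitz. □

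Together with (7), this proves the upper bound in Theorem 1.

## C THE CONTINUUM LAW

Constants in this appendix depend only on $d$.

### C.1 Lower bound

Use the construction of Proposition 12 with $n=R$ and $T=\lceil K\log R\rceil$, for a large constant $K$. By (6), neighboring values of $\psi$ have ratio $1+O(1/K)$.

Index the unit cells $Q_v$ of $(0,R)^d$ by $v\in[R]^d$. Choose a smooth tensor-product partition of unity $\theta_v$ with uniformly bounded derivatives and zero normal derivative on the boundary. Require $\theta_v=1$ on the central cube of side $1/2$ in $Q_v$, and $\theta_v=0$ at sup-distance at least $1/4$ from $Q_v$. Set

$$\Psi=\sum_v\psi_v\theta_v,\qquad V=\Delta\Psi/\Psi.$$

On $Q_v$ we have $\Psi\asymp\psi_v$ and $\Delta\Psi=\sum_u(\psi_u-\psi_v)\Delta\theta_u=O(\psi_v/K)$. Thus $\|V\|_\infty\le1$ for large $K$. Integration by parts shows that the form of $-\Delta+V$ at $\Psi f$ is

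$$\mathcal Q(f)=\int\Psi^2|\nabla f|^2.$$

For a lattice function $f$, the interpolant $\widetilde f=\sum f_v\theta_v$ satisfies

$$\mathcal Q(\widetilde f)\le C\mathcal E(f),\qquad\|\Psi\widetilde f\|^2\ge c\|\psi f\|^2.$$

Lemma 8(a) therefore gives $\lambda_k\le CN^{-3}$.

For $f\in H^1$, let $\bar f$ be its vector of cell averages. The Poincaré inequality on cells and on pairs of adjacent cells gives

$$\mathcal E(\bar f)\le C\mathcal Q(f),\qquad\|\Psi f\|^2\le C\|\psi\bar f\|^2+C\mathcal Q(f).$$

If every $\pi_i(\bar f)$ vanishes, Lemma 8(b) yields $\mathcal Q(f)\ge cN^{-2}\|\Psi f\|^2$.

For large $R$, the gap is therefore at least $N^{-3}\ge\gamma$, and the functionals $\pi_i(\bar f)$ identify the eigenspace with $\mathbb R^k$. Permuting the wells fixes $V$ and permutes these functionals. The proof of Lemma 9 applies unchanged and gives the lower bound in (3). □

### C.2 Upper bound

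We use a Birman–Schwinger reduction to a matrix of logarithmic range.

**Reduction to cell averages.** The Neumann Laplacian has at least $(R+1)^d>k$ eigenvalues not exceeding $d\pi^2$. Hence the midpoint $\lambda$ of the gap satisfies $\lambda\le d\pi^2+1$. Put

$$H=-\Delta+V-\lambda,\qquad\kappa=d\pi^2+3.$$

Fix an integer $a\ge2$ with $\pi^2a^2\ge\kappa$. Divide the domain into cubes of side $1/a$, indexed by $[aR]^d$. Let $\Pi$ take inner products with their normalized indicators. The Poincaré inequality gives $-\Delta\succeq\kappa(I-\Pi^*\Pi)$, so

$$H_+:=H+\kappa\Pi^*\Pi\succeq I.$$

Define $F=\sqrt\kappa\,\Pi H_+^{-1/2}$ and $B=I-FF^*$. The matrix $B$ is continuous in $V$. For $\phi=H_+^{1/2}u$,

$$\langle u,Hu\rangle=\|\phi\|^2-\|F\phi\|^2.$$

Thus $F$ has exactly $k$ singular values greater than one, and $B$ has exactly $k$ negative eigenvalues. The resolvent identity gives $B^{-1}=I+\kappa\Pi H^{-1}\Pi^*$. It follows that

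$$\lambda_{k+1}(B)\ge\beta:=(1+2\kappa/\gamma)^{-1}.$$

Let $0\ne u\in\operatorname{im}P_k$ and $y=F\phi=\sqrt\kappa\,\Pi u$. Then $\|y\|>\|\phi\|$ and $\|y\|^2\le\|\phi\|\,\|F^*y\|$. Hence $\|F^*y\|>\|y\|$, which means

$$(\Pi u)^\top B(\Pi u)<0.\tag{9}$$

**Truncation.** We use the argument of Combes & Thomas (1973). Let $\varphi$ be real and 1-Lipschitz, and let $0<s\le1$. Conjugation by $e^{s\varphi}$ changes the Laplacian form at $u$ by $-s^2\int|\nabla\varphi|^2u^2$. It changes $\Pi^*\Pi$ by $O(s)$ in norm, because that operator acts separately on each small cube. For a small fixed $s$, the conjugated form of $H_+$ is therefore at least $\frac12\|u\|^2$. This gives

$$\|e^{s\varphi}H_+^{-1}e^{-s\varphi}\|\le2.$$

Taking $\varphi$ to be the Euclidean distance to one cube yields $|B_{vv'}|\le Ce^{-c|v-v'|}$.

Let $B_\rho$ be the truncation of $B$ to range $\rho=\lceil C\log(2/\beta)\rceil$. Summing the discarded entries in each row gives $\|B-B_\rho\|\le\beta/3$. Hence $B'=B_\rho-(\beta/3)I$ satisfies $B'\preceq B$ and $\lambda_{k+1}(B')>0$.

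Let $J$ be the stabilizer of Proposition 15 on $[aR]^d$. By (9), $J(B')\Pi$ is injective on $\operatorname{im}P_k$. It has at most $Ck^{1/d}R^{d-1}\log(1/\gamma)$ rows. Lemma 6 completes the proof of Theorem 2. □

## D DISTRIBUTIONAL ROBUSTNESS

We prove Theorem 3. Constants may now depend on $d,n,k,m,p$. The projector $P=P_k$ is smooth near the compact set $\Omega$, so it is Lipschitz on $\Omega$.

**Lower bound.** Apply Proposition 12 with $T=\lceil C_d\log n\rceil$, so that $\|V_z\|_\infty\le1/2$. Let $\sigma$ be normalized volume on $Z$. Draw $z\sim\sigma$, and independently draw $\zeta$ uniformly from $\{\|\zeta\|_\infty\le N^{-3}/2\}$. Weyl's inequality gives $V_z+\zeta\in\Omega$. The law $\mu_0$ of this sum has bounded Lebesgue density. Thus $\Omega$ has positive volume and $\mu\ge c_0\mu_0$.

Fix $W\in\mathcal W(L)$, and write $h=\|WW^\top-P\|_{\rm op}$. For each $\zeta$, the family $V_z+\zeta$ is homotopic to $V_z$ through gapped potentials. It therefore contains a point with $h\ge1$.

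The function $z\mapsto h(V_z+\zeta)$ is $CL$-Lipschitz. Put $\delta=c/L$, and select the first point of a fixed finite $\delta$-net of $Z$ at which $h\ge3/4$. This selection is measurable in $\zeta$. Let $B_t$ be the ball of radius $t$ about that point. Then $h\ge1/2$ on $B_\delta$, and $\sigma(B_t)\asymp t^r$ for small $t$. The nominal risk is consequently at least $c\delta^r$.

Take $t=c\,\varepsilon^{p/(p+r)}$. If $t<\delta$, the nominal bound proves the claim. Otherwise, for each $\zeta$, move mass

$$\min\{(M-1)\sigma(B_\delta),\ \sigma(B_t)\}$$

from the uniform law on $B_t$ to the uniform law on $B_\delta$. The new density on $Z$ lies in $[0,M]$. Let $\nu_0$ be the resulting law of the potential, and set $\nu=\mu+c_0(\nu_0-\mu_0)$.

Then $0\le\nu\le M\mu$ and $\mathsf W_p(\mu,\nu)^p\le Ct^{p+r}\le\varepsilon^p$. The risk under $\nu$ is at least $c\min\{(M-1)\delta^r,t^r\}$. Averaging this with the nominal bound gives the lower bound in (4).

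**Upper bound.** For small $c_d$ we have $m<N$. Let $U$ be a Haar-random orthonormal $N\times m$ frame. For every fixed rank-$k$ projector, the $k$th singular value satisfies

$$\mathbb P\{\sigma_k(PU)\le t\}\le Ct^r.$$

This is equation (25) of Anonymous (2026), after a rotation. Put $s(V)=\sigma_k(P(V)U)$, which is $K$-Lipschitz for a constant $K$ independent of $U$.

Set $\delta=C/L$ and $t=\varepsilon^{p/(p+r)}$. Fubini's theorem and Markov's inequality give one frame $U$ for which

$$\mu\{s\le\delta\}\le C\delta^r,\qquad\mu\{s\le\delta+Kt\}\le C(\delta+t)^r.$$

Following Anonymous (2026), obtain $W$ by clipping the singular values of $PU/\delta$ at one. Clipping is a Euclidean projection onto a convex set, so $W\in\mathcal W(L)$. Its loss is at most $\mathbf 1_{\{s<\delta\}}$.

A capped law therefore has risk at most $CM\delta^r$. For $\varepsilon>0$, splitting an optimal coupling at displacement $t$ also bounds the risk by

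$$\mu\{s\le\delta+Kt\}+\varepsilon^p/t^p\le C(\delta^r+t^r).$$

For $\varepsilon=0$, use the nominal bound. This proves (4).

Finally, Proposition 15 with $\rho=1$ and Lemma 6 give a locally Lipschitz exact factor of width at most $2(d+1)k^{1/d}n^{d-1}$. It is Lipschitz on the compact set $\Omega$ and has Frobenius norm $\sqrt k$. □

## E CLASSIFICATION OF MESHES

Write $s_k(G)=s_k(\mathcal O(G))$.

### E.1 Minors and surfaces

**Lemma 16.** *If $G'$ is a minor of $G$, then $s_k(G')\le s_k(G)$. For every vertex $v$, $s_k(G)\le s_k(G-v)+1$.*

*Proof.* Deleting an edge shrinks $\mathcal O(G)$. To delete an isolated vertex, evaluate a stabilizer at $A\oplus1$ and restrict it to the original coordinates.

For $G'=G/uv$, let $\iota$ extend functions from $G'$ to $G$ with equal values at $u$ and $v$. Assign each vertex and edge of $G'$ to one of its preimages. This gives a linear map $A\mapsto\widetilde A\in\mathcal O(G)$ with $\iota^\top\widetilde A\iota=A$. Put

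$$A_T=\widetilde A+T(e_u-e_v)(e_u-e_v)^\top.$$

If $A$ is positive definite on a subspace $F$ of codimension at most $k$, then $A_T$ is positive definite on $\iota F+\mathbb Re_u$ for large $T$. Thus $\lambda_{k+1}(A_T)>0$. This condition is open in $A$ and persists as $T$ increases, so a partition of unity gives a continuous choice $T(A)\ge0$. Since $\iota^\top A_T\iota=A$, the function $J(A_{T(A)})\iota$ is a stabilizer for $G'$.

For the second assertion, interlacing allows us to apply a stabilizer for $G-v$ to the principal submatrix. Append evaluation at $v$. □

*Proof of Proposition 4.* We prove the bounds for $s_k$, which suffices by (7).

**A convenient host graph.** Split vertices within the surface until the maximum degree is three. Cut the surface into a polygon along curves that avoid the vertices and cross the edges transversally. The graph becomes a plane graph in a disk, with paired leaves on the boundary. Deform the disk into a rectangle with all these leaves on the bottom side, and draw a subdivision of the graph in a fine rectangular grid.

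It follows that $G$ is a minor of a graph $\Gamma$ consisting of a grid and a matching on its bottom row. The graph $\Gamma^+$, obtained by adding a vertex adjacent to the whole top row, still embeds in the surface. We may assume that there are $a\ge2k+2g$ columns and more than $a+1$ rows. By Lemma 16, it suffices to treat $\Gamma$.

Let $\Gamma$ have $N$ vertices and adjacency matrix $\Sigma$. Given $A$, put

$$\delta=\tfrac12\min\{1,\lambda_{k+1}(A)\},\qquad B=A-\tfrac{\delta}{2N}(\Sigma+NI).$$

Then $B\preceq A$, $\lambda_{k+1}(B)\ge\delta$, and $B$ is strictly negative on edges. For $j\le k$, fix a set $S_j$ of $s=2j+2g-1$ vertices in the top row. Suppose that $\lambda_{j-1}(B)<\lambda_j(B)=\lambda$ and that some eigenvector $u$ for $\lambda$ vanishes on $S_j$. Choose one with minimal support. We derive a contradiction.

**There are at most $j$ nodal domains.** Let $u_1,\dots,u_\nu$ be the restrictions of $u$ to the components of $\{u>0\}$ and $\{u<0\}$. For $f=\sum t_iu_i$, the eigenvalue equation gives

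$$f^\top(B-\lambda I)f=-\sum_{i<i'}(u_i^\top Bu_{i'})(t_i-t_{i'})^2\le0.$$

If $\nu>j$, some nonzero combination of $u_1,\dots,u_j$ is orthogonal to the first $j-1$ eigenvectors. It is then an eigenvector for $\lambda$ with smaller support. Hence $\nu\le j$.

**Every column has a neighbor in the support.** Otherwise $u$ vanishes on that column and on its adjacent columns. The eigenvalue equation above the bottom row extends this zero region sideways, losing at most one row per column. The whole top row therefore vanishes. Proceeding downward gives $u=0$.

**Euler's formula.** From each vertex of $S_j$, descend to the first vertex that has a neighbor in the support. The function $u$ vanishes on this path. By the eigenvalue equation, the last vertex has neighbors of both signs.

Contract these $s$ disjoint paths and the nodal domains in $\Gamma^+$. Each path is adjacent to the added vertex and to two nodal domains. We obtain a simple bipartite minor with $s+\nu+1$ vertices and $3s$ edges. Euler's inequality gives

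$$3s\le2(s+\nu+1)-4+2g.$$

Thus $s\le2j+2g-2$, a contradiction.

Lemma 14 now gives a stabilizer with $\sum_{j\le k}(2j+2g-1)=k^2+2gk$ rows. On a path, use the same perturbation. No eigenvector of $B$ vanishes at an endpoint, so $k$ rows suffice. □

### E.2 Tree decompositions

The *adhesion sets* of a tree decomposition are the intersections of adjacent bags. The *torso* of a bag is its induced subgraph with each of its adhesion sets made into a clique.

**Lemma 17 (Gluing along a tree).** *Suppose $G$ has a tree decomposition whose adhesion sets have size at most $a$, and whose torsos satisfy $s_j\le bj^2$ for all $j$. Then*

$$s_k(G)\le(k+1)(bk^2+2ak).$$

*Proof.* After dividing $A$ by $\min\{1,\lambda_{k+1}(A)\}$, we may work on $Y=\{A\in\mathcal O(G):\lambda_{k+1}\ge1\}$.

Root the tree. Let $S_t$ be the adhesion set between a node $t$ and its parent, with $S_t=\emptyset$ at the root. Let $D_t$ be the union of the bags in the subtree of $t$, minus $S_t$. All outside neighbors of $D_t$ lie in $S_t$. The sets $D_t$ are nested along branches. For incomparable nodes they are disjoint and nonadjacent.

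**Counting eigenvalues.** Set $\tau_t=1/(2+\operatorname{depth}t)$. Let $\nu_t$ count the eigenvalues of $A[D_t]$ that are at most $\tau_t$, and put

$$e_t=\nu_t-\sum_{c\text{ child of }t}\nu_c.$$

The thresholds decrease strictly with depth. By interlacing, $A[D_t]$ therefore has at least $\nu_t-e_t$ eigenvalues strictly below $\tau_t$. In particular $e_t\ge0$, and $\sum_te_t=\nu_{\rm root}\le k$. For every $A'$ near $A$,

$$\nu_t(A)-e_t(A)\le\nu_t(A')\le\nu_t(A).\tag{10}$$

Partition $Y$ into the finitely many sets $Y_\nu$ on which the vector $\nu=(\nu_t)$ is constant.

**A stabilizer near $Y_\nu$.** Call $t$ *active* if $e_t>0$. Mark the root, the active nodes, and every child $c$ of an active node with $\nu_c>0$. There are at most $k$ such children. Indeed, each has a topmost active node in its subtree, and that node determines the child.

Let $S$ be the union of the sets $S_t$ over marked nodes, so $|S|\le2ak$. For marked $t$, let $t'$ range over its topmost marked proper descendants, and put

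$$Q_t=D_t\setminus\Big(S\cup\bigcup_{t'}D_{t'}\Big).$$

The sets $Q_t$ partition the vertices outside $S$ and are pairwise nonadjacent. The direct sum of $A[Q_t]$ and the matrices $A[D_{t'}]$ is a principal submatrix of $A[D_t]$. Since $\nu_t=e_t+\sum_{t'}\nu_{t'}$, every $A\in Y_\nu$ satisfies

$$\lambda_{e_t+1}(A[Q_t])>0\ \text{ for marked }t,\qquad A[D_c]\succ0\ \text{ whenever }\nu_c=0.\tag{11}$$

With $\nu$ fixed, these conditions define an open set $U_\nu\supseteq Y_\nu$ in $Y$. Let $A\in U_\nu$.

If a marked node $t$ is inactive, then $A[Q_t]$ is already positive definite. If $t$ is active, the part of $Q_t$ outside its bag lies in the sets $D_c$ of children with $\nu_c=0$. Eliminate this part by a Schur complement.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The Schur complement therefore has nonpositive off-diagonal entries, supported on edges of the torso. By (11), it has at most $e_t$ nonpositive eigenvalues. Apply an $e_t$-stabilizer of the corresponding subgraph of the torso. Completing the square shows that $A[Q_t]$ is positive definite on the resulting kernel.

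Append evaluation on $S$. This gives a stabilizer $J_\nu$ on $U_\nu$ with at most $b\sum e_t^2+2ak\le bk^2+2ak$ rows.

**Combining the stabilizers.** Color $\nu$ by $\sum_t\nu_t$ modulo $k+1$. By (10), each point of $Y_\nu$ has a neighborhood that meets no other set $Y_{\nu'}$ of the same color. Let $Y'_\nu$ be the union of those other sets and $Y\setminus U_\nu$. Put

$$\phi_\nu=\big(\operatorname{dist}(\cdot,Y'_\nu)-\operatorname{dist}(\cdot,Y_\nu)\big)_+.$$

This function is positive on $Y_\nu$ and zero outside $U_\nu$. At any point, at most one function of each color is positive.

The matrices $\phi_\nu J_\nu/(1+\|J_\nu\|)$ extend continuously by zero. At every point at most $k+1$ of them are nonzero, and one of them is a positive multiple of a valid $J_\nu$. Lemma 13 finishes the proof. □

### E.3 Patterns along a row of crossings

**Lemma 18.** *For every $q$ and $k$, a sufficiently large $\mathcal S_t$ has a $q$-pattern that leaves at least $k$ vertices unused.*

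*Proof.* Put $K=6(q+1)$. Take a grid with rows $y=0,\dots,K$, whose columns form $q+1$ consecutive blocks of length $2K+1$. For block $i$, add two *hubs* $p_i^+$ and $p_i^-$, each adjacent to all vertices of that block in row zero. Call this graph $\Gamma_q$.

**The graph $\Gamma_q$ is a minor of $\mathcal S_t$.** Consider a group of four columns of $\mathcal S_t$ that carries one crossing. Write $a_1,\dots,a_4$ for its vertices on the first cycle and $b_1,\dots,b_4$ for those on the second. The paths

$$a_1a_3b_3b_4\qquad\text{and}\qquad b_1b_2a_2a_4$$

are disjoint, and both meet the second cycle. Across consecutive groups they concatenate into two disjoint paths.

On every other cycle, contract each group of four vertices. This produces a grid in which every bottom vertex is adjacent to both paths. Contract each path over each block to obtain the hubs. For large $t$, at least $k$ vertices remain unused.

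**The pattern.** Identify $S^q$ with $\{z\in\mathbb R^{q+1}:\|z\|_\infty=1\}$. For a column $x$ in block $i$, let $F_z(x)$ be $|z_i|$ times the distance from $x$ to the nearer end column of that block. Then $F_z$ is even and continuous in $z$, and 1-Lipschitz in $x$. For $1\le l\le2(q+1)$, define the disjoint bands

$$B_l(z)=\{(x,y):\ 3l-3<y+F_z(x)<3l\}.$$

Call $p_i^\pm$ *available* if $\pm z_i>0$. Let $\widehat B_l(z)$ be $B_l(z)$ together with the available hubs adjacent to it.

We claim that $\widehat B_l(z)$ is connected. A column meets the band exactly when $F_z(x)<3l$, and the intersection is then an interval. For two adjacent columns of this kind, the real intervals of admissible $y$ overlap in an open interval of length at least two with positive right endpoint. That overlap contains a row of the grid. Hence the band is connected over each maximal run of such columns.

Two consecutive runs are separated by columns with $F_z\ge3l$. Since $F_z$ vanishes at the ends of every block, these columns and their two flanking columns lie in a single block $i$, with $z_i\ne0$. The flanking columns have $3l-1\le F_z<3l$, so their bottom vertices belong to the band. The available hub of block $i$ joins them. This proves the claim.

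If $|z_i|=1$, then $F_z$ takes the value $3l-1$ in block $i$ for every $l$. All the sets $\widehat B_l(z)$ therefore share the available hub of that block. It follows that

$$X(z)=\bigcup_{i:\,z_i>0}\widehat B_{2i-1}(z)\ \cup\bigcup_{i:\,z_i<0}\widehat B_{2i}(z)$$

is nonempty and connected. Membership of a vertex is an open condition in $z$. Negating $z$ preserves every band, but it selects different bands and the opposite hubs. Hence $X(z)\cap X(-z)=\emptyset$. □

### E.4 Proof of Theorem 5

Condition 2 implies condition 1.

Suppose condition 3 fails, and fix $k\ge2$. For every $q$, Lemma 18 gives a graph $G\in\mathcal G$ with a component that contains a $q$-pattern and $k-2$ unused vertices. Use those vertices as fixed wells, and apply Lemmas 7–9 with $j=1$. Put the identity matrix on the other components, which does not change the lowest $k$ modes. Then $m_k(G)\ge k+q$, so condition 1 fails.

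Finally, suppose condition 3 holds. Theorem 7 of Thilikos & Wiederrecht (2022) supplies constants $a$ and $g$, depending only on $t$, with the following property. Every graph with no $\mathcal S_t$ minor has a tree decomposition with adhesion sets of size at most $a$, in which each torso has Euler genus at most $g$ after the deletion of at most $a$ vertices.

By Lemma 16 and the proof of Proposition 4, each torso satisfies

$$s_j\le j^2+2gj+a\le(1+2g+a)j^2\qquad(j\ge1).$$

Lemma 17 and (7) give $m_k(G)\le Ck^3$, which is condition 2. □
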